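# Straight-Flight Collision Avoidance in Mean-Field Swarm Control: How Far Must the Waypoints Move?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field control steers a large swarm by letting every agent draw its next waypoint at random. For agents of positive size, the waypoints can be perturbed to remove overlaps at the decision epochs, but the flights between epochs may still collide. We determine the order of the smallest perturbation after which the straight flights themselves are collision-free. Consider $N$ agents of radius $r$ in dimension $d\ge2$ under a policy with bounded transition densities. At any sufficiently small fixed packing density, the optimal mean perturbation over $T$ steps is of order $N^{-1/(d(T+1))}$, with constants independent of $T$. It therefore vanishes exactly when $T=o(\log N)$. For one step in the plane and any $\eta>0$, it is of order $\sqrt r$ throughout the range $r^{-1-\eta}\le N\lesssim r^{-2}$, whereas almost all agents can be left untouched when $r=o(1/N)$. The upper bounds are attained by a timetable prepared before the actions are drawn.

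## I. Introduction

Mean-field control (MFC) replaces a swarm by its distribution, which makes the control problem independent of the number of agents [2], [3]. The resulting policies are typically randomized. Neighboring agents draw unrelated velocities, so a policy that is harmless for points causes many collisions among physical robots.

Cui, Li, Fabian and Koeppl [1] address this with a subroutine that moves each of the $N$ agents by at most $4Nr$, where $r$ is the agent radius, so that no two overlap at a decision epoch. They show that MFC remains approximately optimal if $r=o(1/N)$. Travel between epochs is left to a navigation layer, which is assumed to have enough spare time and speed to maneuver. This suggests a question. Can the perturbation of the waypoints do the work of the navigation layer as well, and how large must it then be?

Earlier results on dense collision-free motion give up either the prescribed targets or the straight flights. Turpin, Michael and Kumar [4] obtain safe straight flights by reassigning the targets, which in general changes the actions by order one. Demaine et al. [5] keep the targets of sufficiently separated robots, at the price of maneuvers and a constant factor in time. Kuperberg [6] and Benjamini, Shamov and Weiss [7] construct dense non-colliding families of lines with distinct directions, but choose these directions freely. For the present question, we know of no earlier upper bound that vanishes at positive density, and of no lower bound beyond the order of the radius.

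In this work, we give matching upper and lower bounds. Several of our tools come from elsewhere. The construction uses the assignment argument of [4], dyadic matching [10], and the classical lattices with nonvanishing determinant that come from division algebras [8] and are familiar from space-time coding [9]. The lower bounds use the counting method of Kleitman and Winston [11], followed by a union bound over a random sample as in, e.g., [12]. For dilute swarms we also need an incidence theorem of Guth, Solomon and Wang [13].

There are three main results. (i) A mean perturbation of $14N^{-1/(d(T+1))}$ suffices up to a positive packing density that does not depend on the horizon $T$. (ii) At every positive density this rate is optimal, uniformly in $T$. (iii) For one planar step the optimal perturbation is of order $\sqrt r$, almost down to the scale $r\approx1/N$ of [1], below which a typical agent need not be moved.

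## II. Swarm model

We use the decentralized open-loop setting of [1] and add the motion between decision epochs.

### A. Finite swarm model

Let $\mathcal X=[0,1]^d$ with $d\ge2$, let $T\ge1$, and put
$$m=d(T+1).$$
We write $\|\cdot\|$ for the maximum norm and use it for all distances unless stated otherwise. Cubes are axis-parallel, and their boundaries are assigned arbitrarily when they form a partition.

A *route* is a sequence of waypoints $x=(x_0,\dots,x_T)\in[0,1]^m$. Under an open-loop policy, the agents draw independent routes $y^1,\dots,y^N$ from a common law $P$.

**Assumption 1.** Under $P$, the law of $y_0$ and the conditional law of each $y_t$ given $y_0,\dots,y_{t-1}$ have densities bounded by a constant $L\ge1$.

An example is a uniform initial distribution with Gaussian actions conditioned on being admissible, if the variances and the probability of admissibility are bounded below. Clipping the actions instead creates a singular component, which is not covered.

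### B. Straight-flight model

A *flight* is a pair $(a,b)\in\mathcal X^2$, with position $(1-s)a+sb$ at time $s\in[0,1]$. A route is flown as $T$ consecutive flights. A family of flights or routes is *$\delta$-separated* if any two members are at distance at least $\delta$ at all times. It is *collision-free* if all Euclidean distances exceed $2r$ at all times. Thus $3r$-separated families are collision-free, and collision-free families are $2r/\sqrt d$-separated.

We study the least mean perturbation
$$D=\inf\Big\{\frac1N\sum_{i=1}^N\|x^i-y^i\| \;:\; x^1,\dots,x^N\text{ are collision-free routes}\Big\}.$$
The initial positions may also be perturbed. This is unavoidable, since independent positions overlap at positive density.

## III. Methodology

We build a collision-free timetable that approximates $P$, and then assign the agents to its routes.

### A. Collision-free flights

We use two kinds of flights. The first can be prescribed approximately at both ends.

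**Lemma 1.** There is $C_0=C_0(d)\ge1$ such that for every $\lambda>0$ there is a $\lambda$-separated set of flights $\Lambda_\lambda$ with the following property. If $A,B\subset\mathcal X$ are open cubes whose sides have product at least $C_0\lambda$, then $\Lambda_\lambda$ contains a flight from $A$ to $B$.

*Proof.* There is a full lattice $\mathcal O$ in the space of real $d\times d$ matrices such that $|\det M|\ge1$ for all nonzero $M\in\mathcal O$. Indeed, take an order in a central division algebra of degree $d$ over $\mathbb Q$ that splits over $\mathbb R$. The determinant is then the reduced norm, which is a nonzero integer [8, §§9, 10, 32]. For $d=2$ one can take
$$\begin{pmatrix}a&3\bar b\\ b&\bar a\end{pmatrix},\qquad a,b\in\mathbb Z[\sqrt2],$$
where the bar changes the sign of $\sqrt2$.

If $\det g=1$, the lattice $\mathcal Og$ has the same covolume as $\mathcal O$. Its nonzero elements have Euclidean length at least one by Hadamard's inequality. By Minkowski's second theorem, its covering radius is therefore bounded independently of $g$. Choose $R\ge1$ such that every $\mathcal Og$ meets every open cube of side $R$.

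Let $h^2=2\,d!\,R^{d-2}\lambda$, write $M_k$ for the columns of $M$, and set
$$\Lambda_\lambda=\{(hM_1,hM_2): M\in\mathcal O,\ \|M_k\|<R/2\text{ for }k\ge3\}\cap\mathcal X^2 .$$
Suppose that $A,B$ have sides $\alpha,\beta$ with $\alpha\beta\ge R^2h^2$. Taking $g=\operatorname{diag}(u,1/u,1,\dots,1)$ with $u=Rh/\alpha$ shows that $\Lambda_\lambda$ meets $A\times B$. So $C_0=2\,d!\,R^d$ suffices.

Finally, let two distinct flights of $\Lambda_\lambda$ differ by $(p,p')$, and let $w_3,\dots,w_d$ be the differences of the remaining columns. Their relative position $p_s=(1-s)p+sp'$ satisfies
$$h^2\le|\det(p,p',w_3,\dots,w_d)|=|\det(p_s,p'-p,w_3,\dots,w_d)|\le2\,d!\,R^{d-2}\|p_s\|.$$
Hence $\|p_s\|\ge\lambda$. ∎

The second kind joins two given sets exactly, but does not let us choose the assignment. The argument is from [4].

**Lemma 2.** Consider two finite sets of equal size, with mutual distances at least $a$ in the first and at least $b$ in the second. They can be matched so that any two of the resulting flights are at distance at least $((1-s)a+sb)/d$ at time $s$.

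*Proof.* Choose a matching that minimizes the sum of squared Euclidean lengths. If two of its flights differ by $(p,p')$, exchanging their targets shows that $\langle p,p'\rangle\ge0$. Therefore
$$\|(1-s)p+sp'\|_2^2\ge(1-s)^2a^2+s^2b^2\ge\tfrac12((1-s)a+sb)^2 .$$
The claim follows because $\sqrt{2d}\le d$. ∎

We also use an elementary *grid fact*. For real $x\ge1$, a cube of side $\rho$ contains at least $x$ points with mutual distances at least $\ell=\rho x^{-1/d}/2$ and distance at least $\ell/2$ from its boundary. The centers of $\lceil x^{1/d}\rceil^d$ equal subcubes are such points.

### B. Collision avoidance by timetable

Agents that arrive along the flights of Lemma 1 occupy only a fixed fraction of space. Iterating that lemma would thus lose a constant factor in density at every step. We avoid this loss by alternating two kinds of steps. In one, groups of agents with a common past expand inside a common corridor. In the other, they split into subgroups that fly to their next corridors.

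**Theorem 1.** Under Assumption 1 there is $\phi_0>0$, depending only on $d$ and $L$, such that for all $N,T\ge1$ and $Nr^d\le\phi_0$,
$$\mathbb E[D]\le14\,N^{-1/m}.$$
The bound is attained by assigning the agents to a timetable generated independently of $y^1,\dots,y^N$. Every route of the timetable is within $4N^{-1/m}$ of the support of $P$.

*Proof.* If $N^{1/m}<2$, let the agents hover on a grid, which moves each waypoint by at most one. Otherwise put $n=\lfloor N^{1/m}/2\rfloor\ge N^{1/m}/4$ and divide $\mathcal X$ into $n^d$ *cells* of side $1/n$.

*a) Groups.* Let $J=\lfloor T/2\rfloor$. For $0\le j\le J$, the *type* of a route at level $j$ is the pair of cells containing its waypoints $2j$ and $2j+1$. If $2j=T$, it is just the cell of the last waypoint. Let $k_j\in\{n^{2d},n^d\}$ be the number of types at level $j$, and put
$$M_{-1}=1,\qquad M_j=2k_jM_{j-1},\qquad K=\lceil2L^2\rceil .$$
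Then $M_J=2^{J+1}n^m\le N$.

We build a tree whose nodes we call *groups*. A group $G$ at level $j$ has a mass $p_G\le1/M_j$ and a word $(\theta_0,\dots,\theta_j)$ of types, the last of which is the type of $G$. The root has level $-1$, mass one and the empty word.

Given $G$ at level $j-1$ and a type $\theta$ at level $j$, let $p$ be the conditional probability of $\theta$ given the word of $G$. Divide the mass $p_Gp$ equally among $\lceil p_GpM_j\rceil$ children of type $\theta$. Assumption 1 gives $p\le L^2/k_j$, so $G$ has at most $K$ children of each type.

By induction, level $j$ has at most $M_j+k_j\cdot2M_{j-1}=2M_j$ groups. Consequently,
$$\#\{\text{groups of type }\theta\text{ at level }j\}\le2KM_{j-1}=KM_j/k_j. \tag{1}$$

*b) Group sizes.* Represent the groups by nested subintervals of $[0,1)$ with lengths $p_G$. Draw independent points $\omega_i$, uniform on $[(i-1)/N,i/N)$, and let $N_G$ be the number of them in the interval of $G$. Then $N_G$ is the sum of the sizes of the children of $G$, and at level $j$,
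$$N_G\le Np_G+2\le3N/M_j. \tag{2}$$
Independently for each $i$, draw a route $\tilde y^i$ from $P$ conditioned on the word of the leaf containing $\omega_i$. The routes $\tilde y^i$ are independent, and their laws average to $P$.

*c) Corridors.* Define the lengths
$$\rho_j=c_0k_j^{-1/d},\qquad\beta_j=c_1M_j^{-1/d},\qquad\alpha_j=c_2M_j^{-1/d},$$
where
$$c_0=\frac1{8C_0},\qquad c_1=\frac{c_0}{4dK^{1/d}},\qquad c_2=\frac{c_0c_1}{8dKC_0}.$$
The *middle* of a cube is the concentric open cube of half its side.

Let $2j<T$. Lemma 1 with $\lambda=2\rho_j=1/(4C_0n^2)$ gives, for each type $\theta$ at level $j$, a flight between the middles of its two cells. The *corridor* of $\theta$ is the cube of side $\rho_j$ whose center follows this flight during $[2j,2j+1]$. Distinct corridors stay at distance at least $\rho_j$. The initial and final cubes $E_\theta^-$ and $E_\theta^+$ of the corridor lie in the two cells of $\theta$.

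If $2j=T$, let $E^-_\theta$ be the cube of side $\rho_j$ concentric with the cell $\theta$.

*d) Motion of the groups.* By induction on $j$, we give each group $G$ of level $j$ and type $\theta$ a cube $A_G\subset E^-_\theta$ of side $\alpha_j$. For groups of the same type, the centers will have mutual distances at least $2d\alpha_j$. At level zero this is possible by (1) and the grid fact.

Suppose that level $j$ has been treated and $2j<T$. By (1) and the grid fact, $E^+_\theta$ contains one cube of side $\beta_j$ for each group of type $\theta$, with centers at mutual distances at least $2d\beta_j$. Match the centers of the cubes $A_G$ to these centers by Lemma 2, and let $B_G$ be the cube assigned to $G$.

At time $2j+s$, the group occupies $(1-s)A_G+sB_G$, which lies in its corridor. Within a corridor, the centers of these cubes are at least twice their common side apart. All groups of level $j$ therefore stay at distance at least $\alpha_j$ during $[2j,2j+1]$.

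Now let $j<J$, and use the single set $\Lambda_\lambda$ with $\lambda=2d\alpha_{j+1}$ for the next step. The middle of $B_G$ contains $K$ disjoint open cubes of side $\beta_j/(2K)$, and
$$\frac{\beta_j}{2K}\cdot\frac{\rho_{j+1}}2\ge\frac{c_0c_1}{4K}M_{j+1}^{-1/d}=C_0\lambda .$$
So for every type $\theta'$ at level $j+1$, the set $\Lambda_\lambda$ contains $K$ flights from the middle of $B_G$ to the middle of $E^-_{\theta'}$. Give one of them to each child $G'$ of $G$ with type $\theta'$. All chosen flights are distinct, since the cubes $B_G$ are disjoint and so are the cubes $E^-_{\theta'}$.

During $[2j+1,2j+2]$, the child occupies the cube of side $\alpha_{j+1}$ centered on its flight. Since $\alpha_{j+1}\le\min(\beta_j,\rho_{j+1})/2$, this cube starts inside $B_G$ and ends inside $E^-_{\theta'}$. Call its final position $A_{G'}$. The chosen flights are $2d\alpha_{j+1}$-separated, so the moving cubes stay at distance at least $\alpha_{j+1}$ and the induction continues.

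*e) Motion of the agents.* Let $\delta=c_2(3N)^{-1/d}/2$, so that $\delta\le\alpha_j$ for all $j$. By (2) and the grid fact, we can place $N_G$ points in each $A_G$ at mutual distances at least $\delta$. These are the waypoints at even times.

During $[2j+1,2j+2]$, let the points of each child move rigidly with its cube. This determines the waypoints at time $2j+1$. In each $B_G$ there are exactly $N_G$ of them, at mutual distances at least $\delta$. If $T$ is odd, also place $N_G$ such points in $B_G$ for every leaf $G$.

During $[2j,2j+1]$, join the points of $A_G$ to those of $B_G$ by Lemma 2. These flights stay in the moving cube of $G$.

Concatenation gives $N$ routes that are $\delta/d$-separated. They are collision-free if $Nr^d\le\phi_0:=(c_2/(6d))^d/3$. For each leaf $G$, exactly $N_G$ routes are in $A_G$ at time $2J$. Traced backward, they pass through the cubes of the ancestors of $G$, so their types form the word of $G$. We can therefore number the routes $\tilde x^i$ so that
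$$\|\tilde x^i-\tilde y^i\|\le1/n\le4N^{-1/m}\quad\text{for all }i. \tag{3}$$

*f) Assignment.* Choose $\ell$ with $2^\ell\le N^{1/m}<2^{\ell+1}$. Match as many $y^i$ as possible to routes $\tilde y^{i'}$ in the same dyadic subcube of $[0,1]^m$ of side $2^{-\ell}$. Continue with the unmatched routes in successively larger dyadic cubes.

For any cube $Q$, the difference between the two counts in $Q$ has mean zero and variance at most $2NP(Q)$. After the cubes of side $2^{-k}$ have been treated, the expected number of unmatched $y^i$ is thus at most
$$\tfrac12\sum_Q\sqrt{2NP(Q)}\le\sqrt{N2^{km}}\le N4^{k-\ell},$$
where we used $m\ge4$. The expected mean matching distance is at most
$$2^{-\ell}+\sum_{k=1}^\ell2^{1-k}4^{k-\ell}\le5\cdot2^{-\ell}\le10N^{-1/m}.$$
Together with (3), this proves the theorem. ∎

The timetable needs no sensing or communication in flight. It also preserves rewards that depend on the actions.

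**Corollary 1.** Let Assumption 1 hold at all times, and let $\nu_t$ be the law of $(y_t,y_{t+1})$. Let $\mathcal R:\mathcal P(\mathcal X^2)\to\mathbb R$ be weakly continuous and $0<\gamma<1$. For $Nr^d\le\phi_0$ there are deterministic, infinite, collision-free routes whose empirical flight distributions $\nu^N_t$ satisfy
$$\sum_{t\ge0}\gamma^t\mathcal R(\nu_t^N)\to\sum_{t\ge0}\gamma^t\mathcal R(\nu_t)\qquad(N\to\infty).$$

*Proof.* Apply Theorem 1 with $T=\lceil\sqrt{\log N}\rceil$ and let the agents hover afterward. Since $N^{-1/m}\to0$, the law of large numbers gives $\nu_t^N\to\nu_t$ in probability for each fixed $t$. As $\mathcal R$ is bounded, the discounted sums converge in mean. Choose for each $N$ a realization whose error is at most the mean error. ∎

## IV. Lower bounds

A subroutine that inspects the sample might be expected to beat a timetable prepared in advance. We show that it gains at most a constant factor, because there are few collision-free families to choose from.

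Let $q=\lceil2\sqrt d/r\rceil$ and $V=\{0,1/q,\dots,(q-1)/q\}^{2d}$, regarded as a set of flights. Call two distinct flights of $V$ *adjacent* if they come within distance $1/q$. Rounding to this grid moves each waypoint by at most $1/q$. It turns a collision-free family into a $2/q$-separated one, so the rounded flights of each step form an independent set.

For $z,z'\in V$, let $\tau(z,z')$ be the length of time for which they are within distance $1/q$. For every $S\subset V$, and for every pair with relative velocity $w\ne0$,
$$\sum_{z,z'\in S}\tau(z,z')\ge\frac{|S|^2}{q^d},\qquad\tau(z,z')\le\frac2{q\|w\|}. \tag{4}$$
The sum includes the diagonal. Its bound follows by applying the Cauchy–Schwarz inequality, at each time, to the numbers of flights in the $q^d$ grid cubes.

### A. Dense swarms

There are $q^{2d}$ flights, so direct counting allows $\exp(O(q^d\log q))$ independent sets. The next lemma removes the logarithm.

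**Lemma 3.** The graph on $V$ has at most $\exp(C_1q^d)$ independent sets, where $C_1$ depends only on $d$.

*Proof.* We first claim that every $S\subset V$ with $|S|=kq^d$ and $k\ge18^d$ contains a flight with at least $\Delta(k)=k^{1+1/d}/72$ neighbors in $S$.

By (4), some $z\in S$ satisfies $\sum_{z'\in S}\tau(z,z')\ge k$. At any time, at most $3^d$ flights with a given velocity are within $1/q$ of $z$. Put $W=k^{1/d}/18\ge1$. The flights with relative velocity $\|w\|\le W/q$ contribute at most
$$3^d(2W+1)^d\le(9W)^d\le k/2$$
to the sum. Every other flight contributes at most $2/W$. So $z$ has at least $kW/4=\Delta(k)$ neighbors, as claimed.

For a large constant $k_0\ge18^d$, define
$$f(k)=\min\{1,(k_0/k)^{1+1/(2d)}\},\qquad\Psi(x)=q^d\int_0^{x/q^d}f(k)\,dk .$$
The function $\Psi$ is increasing, concave and bounded by $(1+2d)k_0q^d$. We show by induction on $|S|=kq^d$ that $S$ has at most $e^{\Psi(|S|)}$ independent subsets.

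If $k\le k_0$, then $\Psi(|S|)=|S|$ and this is immediate. Otherwise take $z$ from the claim, and count separately the independent sets that omit it and those that contain it. By concavity, their total number is at most
$$e^{\Psi(|S|-1)}+e^{\Psi(|S|-\Delta(k))}\le e^{\Psi(|S|)}\big(e^{-f(k)}+e^{-\Delta(k)f(k)}\big).$$
If $k_0$ is large enough, then for all $k>k_0$,
$$e^{-\Delta(k)f(k)}\le e^{-k^{1/(2d)}/72}\le\tfrac12k^{-1-1/(2d)}\le\tfrac12f(k)\le1-e^{-f(k)} .$$
This closes the induction. ∎

At positive density, a collision-free step can thus be described, up to labels and rounding, by a bounded number of bits per agent. The labels provide about $\log N$ further bits per agent, but only once for the whole horizon.

**Theorem 2.** Let Assumption 1 hold and let $\phi>0$. There are $c>0$ and $N_0$, depending only on $d$, $L$ and $\phi$, such that the following holds for all $N\ge N_0$, $T\ge1$ and $Nr^d\ge\phi$. With probability at least $1-e^{-N}$, every collision-free family satisfies
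$$\|x^i-y^i\|\ge cN^{-1/m}$$
for more than half of the agents.

*Proof.* Decreasing $r$ only adds collision-free families, so assume that $Nr^d=\phi$. In a rounded collision-free family, the positions at each epoch are distinct. The unordered set of rounded routes is therefore determined by its $T$ independent sets of flights. By Lemma 3, there are at most $e^{C_2TN}$ such sets of routes, with $C_2=C_2(d,\phi)$.

Define $\varepsilon$ by
$$L(4\varepsilon)^d=e^{-2C_2-2}N^{-1/(T+1)} .$$
Then $\varepsilon=cN^{-1/m}\ge cN^{-1/(2d)}\ge1/q$ for $N\ge N_0$. If $\|x^i-y^i\|<\varepsilon$, then $y^i$ is within $2\varepsilon$ of a rounded route.

Fix a set of $N$ rounded routes. By Assumption 1, the probability that $y^i$ is within $2\varepsilon$ of one of them is at most
$$N\big(L(4\varepsilon)^d\big)^{T+1}=e^{-(2C_2+2)(T+1)} .$$
Take a union bound over the sets of routes and over the sets of at least $N/2$ agents. The probability that the conclusion fails is at most
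$$e^{C_2TN}\,2^N\,e^{-(C_2+1)(T+1)N}\le e^{-N}.\qquad∎$$

**Corollary 2.** Fix $d$, $L$ and $0<\phi\le\phi_0$, and let $Nr^d=\phi$. Under Assumption 1,
$$\mathbb E[D]\asymp N^{-1/(d(T+1))}$$
for large $N$, uniformly in $T$ and $P$. In particular, $\mathbb E[D]\to0$ if and only if $T=o(\log N)$.

*Proof.* Combine Theorems 1 and 2. ∎

Hence a dense swarm can closely follow its independent random decisions on straight flights over any sublogarithmic horizon. Over longer horizons, this requires maneuvers between the epochs.

### B. Dilute swarms

From now on let $d=2$ and $T=1$. At positive density, Corollary 2 gives the order $N^{-1/4}\asymp\sqrt r$. We show that this order persists for much smaller swarms.

We use the following result of Guth, Solomon and Wang [13, Theorems 1.3 and 4.1]. Let $1\le W\le1/\delta$. Let $\mathbb T$ consist of $\asymp W^4$ tubes of length one and radius $\delta$ in a fixed ball of $\mathbb R^3$, with at most one in any tube of radius $1/W$. If $\xi>0$ and $k>\max(\delta^{2-\xi}|\mathbb T|,1)$, then the number of $\delta$-balls centered in $\delta\mathbb Z^3$ that meet at least $k$ tubes is $O_\xi(\delta^{-\xi}k^{-2}W^6)$.

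**Lemma 4.** Let $\xi>0$, $0<\delta<1$ and $1\le W^4\le\delta^{-2+\xi}$. Consider flights whose mutual distances, as points of $[0,1]^4$, are at least $1/W$. Then $O_\xi(\delta^{-\xi}W^6)$ pairs of them come within distance $\delta$.

*Proof.* We may assume that $\delta$ is small in terms of $\xi$, since otherwise $W$ is bounded. Enlarge the set to a maximal one with the same spacing, so that it has $\asymp W^4$ elements.

The graphs of the flights are segments of bounded slope in $[0,1]^3$. Shrink space by a factor of two, extend the segments to unit length and thicken them to $\delta$-tubes. For a small absolute constant $c$, no tube of radius $c/W$ contains two of these tubes.

Flights that come within $\delta$ give tubes that meet a common lattice $\delta$-ball. The quoted theorem, with parameters $W/c$ and $\xi/2$, applies for all $k\ge2$. Multiply its bound by $k^2$ and sum over the $O(\log(1/\delta))$ relevant dyadic values of $k$. ∎

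Put
$$b=\frac{e^{-6}}{162L^2},\qquad n=\big\lceil\sqrt{32q/b}\,\big\rceil,$$
and divide $[0,1]^4$ into $n^4$ *boxes* of side $1/n\asymp\sqrt r$. Implicit constants below may depend on $L$ and on the exponent $\zeta$.

**Lemma 5.** Let $0<\zeta\le1/2$ and let $q$ be sufficiently large. If $S\subset V$ consists of one flight from each of at least $bn^4$ boxes, then $S$ contains at least $n^4q^{1-\zeta}$ ordered adjacent pairs.

*Proof.* Restrict to the largest of the 16 parity classes of boxes. This leaves a set $S'$ of at least $bn^4/16$ flights, with mutual distances at least $1/n$ in $\mathbb R^4$. By (4),
$$\sum_{z,z'\in S'}\tau(z,z')\ge\frac{b^2n^8}{256q^2}\ge4n^4 . \tag{5}$$
The diagonal contributes at most $n^4$.

We next bound the contribution of adjacent pairs with relative velocity $\|w\|\le q^{-\zeta}$. An adjacent pair is at distance at most $\|w\|+1/q$ in $\mathbb R^4$, so $\|w\|\ge1/(2n)$ for large $q$. Fix a dyadic $v\in[1/(2n),2q^{-\zeta}]$ and consider the pairs with $v/2<\|w\|\le v$. Each lies in one of $O(v^{-4})$ cubes of side $4v$ with corners in $2v\mathbb Z^4$.

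Map such a cube onto $[0,1]^4$ by translation and dilation. This subtracts a common flight and divides all relative positions by $4v$. We apply Lemma 4 with
$$W=4vn,\qquad\delta=\frac1{4vq},\qquad\xi=\zeta/2 .$$
Its hypotheses hold for large $q$, because $W\ge2$, $1/q\le\delta\le n/(2q)$ and $W^4\delta^2=O(q^{-2\zeta})$. By (4) and $n^2=O(q)$, the pairs at scale $v$ contribute
$$O\Big(v^{-4}\cdot q^{\zeta/2}(vn)^6\cdot\frac1{qv}\Big)=O(q^{\zeta/2}vn^4).$$
The sum over $v$ is $O(q^{-\zeta/2}n^4)$, which is at most $n^4$ for large $q$.

The pairs with $\|w\|>q^{-\zeta}$ therefore contribute at least $2n^4$ to (5). Each contributes at most $2q^{\zeta-1}$, and the claim follows. ∎

**Theorem 3.** Let $d=2$ and $T=1$, and let Assumption 1 hold. There are $c,C>0$, depending only on $L$, such that for every $\eta\in(0,1]$ and all sufficiently small $r$,
$$c\sqrt r\le\mathbb E[D]\le C\sqrt r\qquad\text{whenever }\ r^{-1-\eta}\le N\le\phi_0r^{-2}.$$
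In this range, with probability at least $1-e^{-N}$, every collision-free family moves more than half of the agents by at least $c\sqrt r$.

In contrast, if $N\to\infty$ and $Nr\to0$, then with probability tending to one some collision-free family leaves all but $o(N)$ flights unchanged.

*Proof.* *a) Upper bound.* Add independent agents until there are $N'=\lfloor\phi_0r^{-2}\rfloor$. A collision-free family restricts to one on every subset of $N$ agents. Averaging over these subsets and applying Theorem 1 gives $\mathbb E[D]\le14(N')^{-1/4}\le C\sqrt r$.

*b) Lower bound.* Let $\zeta=\eta/2$, and write $\Gamma(z)$ for the set of neighbors of $z\in V$. Suppose that $U\subset V$ meets at least $bn^4$ boxes. Choose independently one uniform element of $U$ from each of these boxes. Taking expectations in Lemma 5 shows that some $z\in U$ satisfies
$$\sum_{Q:\,U\cap Q\ne\emptyset}\frac{|\Gamma(z)\cap U\cap Q|}{|U\cap Q|}\ge q^{1-\zeta}, \tag{6}$$
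where the sum runs over boxes.

Given an independent set $I$, start with $U=V$ and $Z=\emptyset$. While $U$ meets at least $bn^4$ boxes, take the first $z\in U$, in a fixed order, that satisfies (6).

- If $z\notin I$, delete it from $U$.
- If $z\in I$, move it from $U$ to $Z$ and delete its neighbors from $U$.

The procedure terminates with $I\subset Z\cup U$. The final $Z$ determines the whole run, since an examined flight belongs to $I$ exactly when it belongs to $Z$.

To bound $|Z|$, consider the potential $\sum_QH(|U\cap Q|)$, where $H(k)=\sum_{i=1}^k1/i$. It starts at no more than $n^4(1+4\log q)$ and never increases. Removing $j$ of $k$ elements lowers $H$ by at least $j/k$. By (6), each addition to $Z$ thus lowers the potential by at least $q^{1-\zeta}$. Hence
$$|Z|=O(q^{1+\zeta}\log q).$$
For small $r$ this has two consequences. First, $Z\cup U$ meets at most $2bn^4$ boxes. Second, since $N\ge r^{-1-2\zeta}$, the number of possible sets $Z\cup U$ is at most
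$$\exp\big(O(q^{1+\zeta}\log^2q)\big)\le e^N.$$

The $1/n$-neighborhood of each such set has volume at most $2bn^4(3/n)^4=162b$. Its probability under $P$ is therefore at most $162bL^2=e^{-6}$.

Suppose that a collision-free family moves at least half of the agents by less than $1/(2n)$. Round it to an independent set $I$. As $1/q\le1/(2n)$, at least half of the $y^i$ lie in the neighborhood of the corresponding set $Z\cup U$. By a union bound, this has probability at most
$$e^N\,2^N\,e^{-3N}\le e^{-N}.$$
Since $1/(2n)\asymp\sqrt r$ with constants depending only on $L$, both lower bounds follow.

*c) The range $Nr\to0$.* Fix a flight and a second velocity. The starting points that lead to a collision at this velocity lie within $2r$ of a segment of bounded length. The flights that collide with a given one thus have volume $O(r)$ in $[0,1]^4$.

The expected fraction of agents involved in a collision is therefore $O(Nr)$. By Markov's inequality, there are $o(N)$ such agents with probability tending to one. Remove them and reinsert them one at a time. At each insertion the forbidden flights have volume $O(Nr)<1$, so a free flight exists. ∎

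## V. Conclusion

We have determined how far the waypoints of a randomized mean-field policy must move for straight flight to be safe. At small positive density the answer is $N^{-1/(d(T+1))}$, and a timetable prepared in advance is optimal up to a constant. For one planar step, the scale $r\approx1/N$ of [1] is a threshold in the exponent. Below it a typical agent keeps its flight, while polynomially above it a typical agent must move by order $\sqrt r$, which is much more than its own size.

The assignment to the timetable is centralized and uses the complete sampled routes, and we have not optimized the density $\phi_0$. It remains open to treat singular action laws such as clipped Gaussians, and to find the rate for dilute swarms over several steps or in higher dimensions.
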